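# Low-Rank Features Cause Adversarial Examples from Depth Three On

Claude

*Autonomous unpublished manuscript*

## Abstract

Nar et al. (2019) attributed adversarial examples to the cross-entropy loss acting on low-rank features, and proposed a change of loss, differential training, as the remedy. We show that in ReLU networks with weight decay, depth produces low-rank features, these features destroy the input margin, and the change of loss does not help. On $K$ classes with orthonormal means, every optimal two-layer network has margin at least $1/\sqrt2$. At any fixed larger depth, every optimal wide network has margin $\tilde O(K^{-1/2})$ at all but a small fraction of the training and test points. For small weight decay, this holds for cross-entropy, squared error and both differential losses. For a completely arbitrary loss, and uniformly in the depth, a perturbation of size $\tilde O(K^{-1/4})$ gives a typical input nearly the same second-layer features as a typical target. As the depth tends to infinity, the margin of the hard-margin classifier falls to $O(K^{-3/2})$. If the network begins with a linear embedding, the collapse extends to general well-spread, linearly separable data.

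## 1 Introduction

Small changes to an input can change the prediction of an accurate neural network (Szegedy et al., 2014). Nar et al. (2019) named two causes: the cross-entropy loss and the low rank of the learned features. Their differential training applies the loss to differences between points of opposite classes. They proved that it maximizes the margin of a binary linear classifier, and they reported that a squared-error version makes a four-layer network harder to attack.

Their margin bounds concern the last layer, which leaves two questions. Do low-rank features force a poor margin in the *input* space of a nonlinear network? If so, can a different loss restore it?

Two classes are not enough to answer the first question, since one feature is all that a binary decision needs. We study $K$ classes, where a robust linear classifier uses $K-1$ directions. A network can instead write the class in binary on about $\log K$ coordinates and decode it at the end. We show that weight decay favors this kind of compression once there are three layers. Packing $K$ orthogonal directions into so few coordinates leaves the classes about $K^{-1/2}$ apart in the directions that the network uses, and an attacker has only that distance to cover.

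### 1.1 Our contributions

1. We prove a transition between depths two and three. With the same data and loss, optimal two-layer networks have constant margin (Theorem 1), while optimal deeper networks have margin $\tilde O(K^{-1/2})$ (Theorem 2). Differential training behaves like cross-entropy on both sides.

2. We determine, up to logarithmic factors, the least weight norm that fits $K$ classes at a fixed depth. It follows that every hidden layer has polylogarithmic stable rank, even when the loss demands full-rank outputs (Propositions 1 and 3).

3. With no assumption on the loss or the output dimension, we show that at every depth beyond two the first layer has stable rank $\tilde O(\sqrt K)$. Second-layer features can then be copied with perturbations of size $\tilde O(K^{-1/4})$ (Theorem 3).

4. We show that very deep networks have margin $O(K^{-3/2})$ (Theorem 4). For networks with a linear embedding, we remove the orthogonality assumption (Theorem 5).

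### 1.2 Related Works

Vardi et al. (2022) and Frei et al. (2023) proved that two-layer networks trained on binary labels are non-robust on nearly orthogonal points and clusters. Li et al. (2025) traced this to the averaging of clusters that share a label. They proved that giving each cluster its own label yields an optimally robust two-layer network. We work in this favorable case, where no two clusters share a label and a linear classifier is already robust. The vulnerability that we find is created by depth.

Melamed et al. (2023) and Rabinovich and Weiss (2026) derive adversarial examples from initial weights that survive outside the span of low-dimensional data. Bartlett et al. (2021) treat random networks. No random weights are involved in our results, and the data may span the input space.

The bias of deep networks toward low rank is known (Timor et al., 2023; Jacot, 2023). The closest work is that of Súkeník et al. (2024), who showed with a construction of rank $O(\sqrt K)$ that deep neural collapse is suboptimal. Garrod and Keating (2024) studied the linear case with cross-entropy. These works do not bound input margins. Elhage et al. (2022) and Stevinson et al. (2025) connect adversarial examples to interference between features in a bottleneck imposed by the architecture. In our setting an arbitrarily wide network creates the bottleneck itself.

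Several tools are borrowed. The comparison of Frobenius and operator norms across layers follows Timor et al. (2023). Theorem 1 adapts the usual neural collapse calculation (Zhu et al., 2021), and replacing a class by one representative is a familiar device in that literature. Our attack matches hidden features, as in Sabour et al. (2016), using the resolvent of a monotone map (Minty, 1962).

## 2 Two Layers Keep the Margin of a Linear Classifier

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The stable rank is $\operatorname{sr}(W)=\|W\|_F^2/\|W\|^2$. The letters $c,C$ denote positive absolute constants. There are $K\ge2$ classes, and $r=\lceil\log_2K\rceil$.

**Networks.** With $\sigma(t)=\max(t,0)$, a network $\theta$ of depth $L$ computes
$$z_1(x)=W_1x+b_1,\qquad z_{l+1}(x)=W_{l+1}\sigma(z_l(x))+b_{l+1},\qquad f=z_L .$$
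Each hidden layer has at least $3rK$ units. The output lies in $\mathbb R^K$, except in Theorem 3. Put
$$R=\sum_l\|W_l\|_F^2,\qquad P=\prod_l\|W_l\|_F .$$
The *margin* of a point $x$ with label $i$ is its distance to the set where $f_j\ge f_i$ for some $j\ne i$.

**Data.** Each class has finitely many training points in $\mathbb R^d$. Let $X=[x_1,\dots,x_K]$ have independent columns, with $x_i$ uniform in class $i$.

**Assumption 1.** For some $\varepsilon\in[0,1]$ we have $\|\mathbb E XX^\top\|\le1+\varepsilon$. Moreover, there is a matrix $M$ with $\|M\|\le1$ such that $Mx=e_i$ for every training point $x$ of class $i$.

This assumption is in force everywhere except in Theorem 5. It gives the linear classifier $M$ a margin of at least $1/\sqrt2$.

Call a distribution of labeled points *admissible* if its labels are uniform and $\|\mathbb E xx^\top\|\le2/K$. The training distribution, which picks a uniform class and then a uniform point of that class, is admissible.

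**Remark 1.** Assumption 1 holds with $\varepsilon=0$ when the class means are orthonormal, the deviations from them are orthogonal to all the means, and the class covariances sum to at most $I$. The number of points is unrestricted.

It also covers Gaussian mixtures. Take orthonormal means $U=[\mu_1,\dots,\mu_K]$, noise $\mathcal N(0,I/d)$, and $N$ points per class, with $n=KN\le d/8$. Let $\Xi$ be the noise matrix and $\Xi_\perp=(I-UU^\top)\Xi$. Then $M_0=U^\top-U^\top\Xi\,\Xi_\perp^{+}$ sends class $i$ to $e_i$. With high probability, standard singular value bounds give $\|M_0\|=1+O(\sqrt{n/d})$ and $\|\mathbb EXX^\top\|=1+O(N^{-1/2})$. After multiplying the inputs by $\|M_0\|$, we may take $\varepsilon=O(\sqrt{n/d}+N^{-1/2})$.

**Training.** For a loss $\Phi$ with values in $[0,\infty]$ and a weight decay $\lambda>0$, the objective is
$$J(\theta)=\mathbb E\,\Phi(F)+\lambda R,\qquad F=[f(x_1),\dots,f(x_K)] .$$
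Biases are not penalized. This form includes every per-example loss and every loss on pairs from different classes, with the classes weighted equally. We call $\theta$ an *$\varepsilon$-minimizer* if $J(\theta)<\infty$ and
$$J(\theta)\le\inf J+\varepsilon\lambda R/L .$$
We use the same $\varepsilon$ as in Assumption 1. Exact minimizers always qualify.

For $i\ne j$, differential training acts on the quantity
$$D_{ij}=(f_i-f_j)(x_i)-(f_i-f_j)(x_j).$$
The *gap* $\gamma$ of a network is the minimum of $D_{ij}$ over all $X$ and all $i\neq j$. Our examples are the following five *basic losses*.

| Loss | $\Phi(F)$ |
|---|---|
| cross-entropy | $\operatorname{avg}_i\log\big(1+\sum_{j\ne i}e^{F_{ji}-F_{ii}}\big)$ |
| squared error | $\Vert F-I\Vert_F^2/K$ |
| differential logistic | $\operatorname{avg}_{i\ne j}\log(1+e^{-D_{ij}})$ |
| differential squared | $\operatorname{avg}_{i\ne j}(D_{ij}-1)^2$ |
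| hard margin | $0$ if $F_{ii}-F_{ji}\ge1$ for all $j\ne i$, and $\infty$ otherwise |

For $K=2$, the differential losses are those of Nar et al. (2019). Minimizers exist for all five losses, because the penalty bounds the weights and the biases can be kept bounded without changing the loss.

**Theorem 1.** *Let $\varepsilon=0$ and $L=2$. Let $\theta$ be a minimizer for a basic loss, with $\gamma>0$. For the differential losses, which ignore the output bias, choose that bias to make the mean training output zero. Then every point $x\in\mathbb R^d$ with label $i$ has margin at least*
$$1/\sqrt2-|Mx-e_i| .$$

In particular, every training point has margin at least $1/\sqrt2$. No classifier can guarantee more if the class means belong to the training set.

## 3 Deeper Networks Select Low-Rank Features

Carrying one-hot vectors through $L$ identity layers costs $P=K^{L/2}$. The same outputs can be produced far more cheaply.

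**Proposition 1.** *Let $L\ge3$.*

*(a) For every $\tau\ge0$, some network of depth $L$ outputs exactly $\tau e_i$ on class $i$ and has $P\le4\tau K r^{(L+1)/2}$.*

*(b) For every matrix $A$ with $K$ columns, some network of depth three outputs exactly $Ae_i$ on class $i$ and has $P\le6rK^{1/4}\|A\|_*$.*

*(c) Every network with gap $\gamma>0$ satisfies*
$$P\ \ge\ \frac{\gamma(K-1)}{2\sqrt2}\prod_{l=2}^{L-1}\operatorname{sr}(W_l)^{1/2}.$$

By (a) and (c), the least value of $P$ at unit gap is $K$ up to logarithmic factors, at every fixed depth.

To apply (a), we need the loss to accept one-hot outputs of moderate height. A network satisfies the *one-hot condition with constant $B\ge1$* if $\gamma>0$ and
$$\Phi(\tau I+v\mathbf 1^\top)\le\mathbb E\,\Phi(F)\quad\text{for some }\tau\in[0,B\gamma]\text{ and }v\in\mathbb R^K .$$

**Proposition 2.** *(a) Let $L\ge3$ and let $\Phi$ be a basic loss. For all sufficiently small $\lambda$, every $\varepsilon$-minimizer satisfies the one-hot condition with $B=1$.*

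*(b) Let $\Phi$ be convex and invariant under relabeling of the classes. Then every network with $\gamma>0$ satisfies the condition with $B=\mathbb E\operatorname{avg}_{i\ne j}D_{ij}/\gamma$.*

**Proposition 3.** *Let $L\ge3$, and let $\theta$ be an $\varepsilon$-minimizer that satisfies the one-hot condition. Put*
$$\kappa=B\,r^{(L+1)/2}.$$
*If $\varepsilon\le c/\kappa^2$, then $\operatorname{sr}(W_l)\le C\kappa^2$ for $l=1,\dots,L-1$.*

By comparison, the first layer in Theorem 1 has stable rank $K-1$.

## 4 Changing the Loss Does Not Restore the Margin

### 4.1 Cross-Entropy, Squared Error and Differential Training

**Theorem 2.** *Let $L\ge3$, and let $\theta$ be an $\varepsilon$-minimizer that satisfies the one-hot condition. Let $\delta\in(0,1)$ and suppose $\varepsilon\le c\delta^2/\kappa^2$. Under every admissible distribution, with probability at least $1-3\delta-1/K$, the margin is at most*
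$$\frac{C\kappa}{\delta^{3/2}\sqrt K}.$$

**Corollary 1.** *Let $\varepsilon=0$ and $K\ge200$. Fix $L\ge3$, a basic loss, and a sufficiently small weight decay. Then every minimizer has margin at most $C r^{(L+1)/2}/\sqrt K$ on $99\%$ of the training distribution and of every admissible test distribution. For the differential losses, this holds for every choice of output bias.*

**Remark 2.** A low-rank middle layer does not by itself give adversarial examples, since earlier layers could identify the class robustly and only then compress it. The proof excludes this by showing that the first two layers of a minimizer are balanced like those of a linear network. Balance lets an attacker steer the second layer by solving one convex problem, however many ReLUs change state on the way.

### 4.2 Arbitrary Losses and Arbitrary Depth

The next theorem drops the one-hot condition. The loss may be nonconvex, may be designed for the dataset, and may act on embeddings of any dimension, as in a Siamese network. The bounds do not depend on $L$.

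Let $S$ be the typical distance between the second-layer features of different classes:
$$S^2=\mathbb E\operatorname{avg}_{i\ne j}|z_2(x_i)-z_2(x_j)|^2 .$$

**Theorem 3.** *Let $L\ge3$, let $\Phi$ be arbitrary, and let $\theta$ be an $\varepsilon$-minimizer with $P>0$. Let $\eta,\delta\in(0,1)$ and suppose $\varepsilon\le c\eta^2\delta/(r^2\sqrt K)$. Then $\operatorname{sr}(W_1)\le Cr^2\sqrt K$. If $x$ and $x^*$ are drawn from admissible distributions, then with probability at least $1-2\delta$ there is a point $x'$ with*
$$|x'-x|\le\frac{Cr}{\eta\,\delta\,K^{1/4}},\qquad |z_2(x')-z_2(x^*)|\le\eta S .$$

**Remark 3.** If the prediction is constant within distance $\eta S$ of $z_2(x^*)$, then $x'$ receives the same label as $x^*$. A large margin in the second layer therefore *forces* a small margin in the input space, whichever loss produced it. At depth three this is the penultimate layer, whose margin differential training aims to enlarge.

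### 4.3 Very Deep Networks

**Theorem 4.** *For every $K$ there is an $L_0$ with the following property. Let $L\ge L_0$ and $\varepsilon=0$, and let all training points have norm at most $2$. For every minimizer of the hard-margin objective and every $\delta\in(0,1)$, the margin is at most*
$$2(\delta K)^{-3/2}$$
*with probability at least $1-2\delta-1/K$ under the training distribution.*

When $d=K$, this is smaller by a factor of order $d$ than the scale $d^{-1/2}$ known from random networks.

### 4.4 General Separable Data

Some architectures start with a linear embedding. We model this by omitting the activation between $W_1$ and $W_2$. Assumption 1 is then unnecessary, and the network may be far from optimal.

**Theorem 5.** *Let $n$ training points have norm at most $1$. Suppose that unit vectors $m_1,\dots,m_K$, spanning $k$ dimensions, satisfy $\langle m_i-m_j,x\rangle\ge\gamma_0>0$ for all $x$ in class $i$ and all $j\ne i$. Put $q=\lceil C\gamma_0^{-2}\log n\rceil$.*

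*Consider networks with a linear embedding, depth $L\ge3$ and hidden widths at least $q$. Let $\theta$ satisfy the hard-margin constraints, with $P$ at most $\omega$ times the least possible value. Let $\mathcal D$ have uniform labels, and let $\nu$ bound $\|\mathbb Exx^\top\|$ under both $\mathcal D$ and the training distribution. For every $\delta\in(0,1)$, with probability at least $1-3\delta-1/K$ under $\mathcal D$, the margin is at most*
$$\frac{C\,\omega\,q^{(L-2)/2}}{\gamma_0\,\delta^{3/2}}\;\nu\sqrt k .$$

Suppose that $\gamma_0,L,\omega,\delta$ are constants, $n$ is polynomial in $k$, and the data are well spread in the sense that $\nu=O(1/k)$. Then the bound is $\tilde O(k^{-1/2})$, while a linear classifier has margin at least $\gamma_0/2$.

## 5 Discussion

**Rank and loss.** For many classes, the results confirm that low-rank features lead to adversarial examples. They do not single out cross-entropy. Differential squared error pins the outputs to rank at least $K-1$, which in a linear network would force that rank on every layer. A ReLU network avoids the constraint by keeping its features narrow and restoring the rank at the end.

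**Finer labels.** One label per cluster protects a two-layer network. Theorem 2 shows that the $K$-way classifier loses this protection when a single layer is added. Extra width does not recover it.

**What is not proved.** The theorems describe minimizers and near-minimizers, and they do not show that gradient descent reaches them. The bounds are asymptotic in $K$, so they do not address the two-class experiment of Nar et al. (2019). Corollary 1 gives $K^{-1/2+o(1)}$ only for $L=o(\log K/\log\log K)$. At much larger depths below $L_0$, and for losses without the one-hot condition, we obtain only the feature collisions of Theorem 3. These yield misclassification under the margin condition of Remark 3.

## Appendix A. Proof of Theorem 1

We first record four facts used throughout. Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$ and $h_l=\sigma(z_l)$. Functions of $X$ are applied column by column.

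* Rescaling the layers and biases preserves $f$ and $P$. We always have $R\ge LP^{2/L}$, and some network with the same outputs attains equality. If $P>0$, we may also *normalize* so that $\|W_l\|_F=1$ for $l<L$ and $\|W_L\|_F=P$.
* For a matrix $A$ with columns $a_i$, we have $\|A\Pi\|_F^2=\frac1{2K}\sum_{i,j}|a_i-a_j|^2$. Hence $\|\sigma(A)\Pi\|_F\le\|A\Pi\|_F$.
* $\operatorname{avg}_{i\ne j}D_{ij}=2\operatorname{tr}(F\Pi)/(K-1)$.
* $\mathbb E\|W_1X\|_F^2\le(1+\varepsilon)\|W_1\|_F^2$.

Average $F$ over $X$ and over simultaneous permutations of its rows and columns. The result is $\bar F=\tau I+b\mathbf 1\mathbf 1^\top$, where $2\tau=\mathbb E\operatorname{avg}D_{ij}>0$. By Jensen's inequality, $\Phi(\bar F)\le\mathbb E\Phi(F)$.

The network with weights $\sqrt\tau\,\Pi M$ and $\sqrt\tau\,\Pi$, and suitable biases that keep its ReLUs active, outputs $\bar F$ with $R\le2\tau(K-1)$. For $\theta$ itself, put $H=h_1(X)$. Then
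$$2\tau(K-1)=2\,\mathbb E\langle W_2^\top,H\Pi\rangle\le\|W_2\|_F^2+\mathbb E\|H\Pi\|_F^2\le\|W_2\|_F^2+\mathbb E\|W_1X\Pi\|_F^2\le R. \tag{1}$$
Since $\theta$ is a minimizer, equality holds in Jensen's inequality and throughout (1).

The first equality in (1) gives $H\Pi=W_2^\top$ for every $X$. The second says that $\sigma$ preserves all differences between columns, so $H\Pi=W_1X\Pi$. The third then gives $\|W_1\|_F=\|W_2\|_F$.

Let $U=\mathbb EX$. Both $U$ and $M$ are contractions and $MU=I$, so $U$ has orthonormal columns and $M=U^\top$. Averaging over $X$ gives $W_1U\Pi=W_2^\top$. Thus multiplication by the orthogonal projection $U\Pi U^\top$ does not reduce $\|W_1\|_F$, and therefore $W_1=W_2^\top M$.

Next we show that $D_{ij}=2\tau$ for all $X$ and $i\ne j$.

* The differential losses are strictly convex in the $D_{ij}$, so this follows from equality in Jensen's inequality.
* Cross-entropy is strictly convex in the differences $F_{ii}-F_{ji}$, and squared error is strictly convex in $F$. In both cases all these differences equal $\tau$.
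* For the hard margin, the comparison network with $\tau=1$ is feasible, so (1) gives $\tau\le1$. The differences are at least $1$ and have mean $\tau$, so all of them equal $\tau=1$.

The matrix $F\Pi=W_2W_2^\top$ is symmetric and annihilates $\mathbf 1$. Its quadratic form equals $2\tau$ at every $e_i-e_j$. Hence it is $\tau\Pi$, and
$$|f(x)-f(x')|\le\tau|M(x-x')|\qquad\text{for all }x,x' .$$
On class $i$ we have $f_i-f_j=\tau$. This was shown above for three of the losses. For the differential losses, $F\Pi=\tau\Pi$ shows that $f=\tau\Pi e_i+v$ on class $i$ with a common $v$, and the choice of bias makes $v=0$.

It follows that $(f_i-f_j)(x')\ge\tau-\sqrt2\,\tau|Mx'-e_i|$ for every $x'$. Since $\|M\|\le1$, this gives the margin bound. ∎

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1(a).** Choose distinct codes $u_1,\dots,u_K\in\{0,1\}^r$. Let $W_1=[u_1,\dots,u_K]M$, so that $\|W_1\|_F\le\sqrt{rK}$. Follow it by $L-3$ identity layers of size $r$, each of norm $\sqrt r$. The codes are nonnegative and pass through the ReLUs unchanged.

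Layer $L-1$ receives a code $u$ and computes $\sigma(\langle s,u\rangle-j)$ for all $s\in\{0,1\}^r$ and $0\le j<r$. Its Frobenius norm is at most $r2^{r/2}$. For integers $0\le t\le r$,
$$(-1)^t=1+\sum_{j=0}^{r-1}a_j\sigma(t-j),\qquad a_0=-2,\quad a_j=4(-1)^{j+1}\ \ (j\ge1).$$
Also, the Fourier expansion on the cube gives
$$\mathbb 1\{u=u_i\}=2^{-r}\sum_s(-1)^{\langle s,u_i\rangle}(-1)^{\langle s,u\rangle}.$$
So the output weights $\tau2^{-r}(-1)^{\langle s,u_i\rangle}a_j$, with a suitable bias, produce the required outputs. The $K$ rows of this output matrix are orthogonal, and each has norm at most $4\tau\sqrt r\,2^{-r/2}$. Therefore
$$P\le\sqrt{rK}\cdot r^{(L-3)/2}\cdot r2^{r/2}\cdot4\tau\sqrt{rK}\,2^{-r/2}=4\tau Kr^{(L+1)/2}.$$

**Proof of (b).** Let $\rho=\lfloor4r^2\sqrt K\rfloor$. Write $A=A_1+A_2$, where $A_1=U\Sigma V^\top$ retains the $\rho$ largest singular values, or all of them if there are fewer. Then $\|A_2\|_F\le\|A\|_*/\sqrt{\rho+1}$.

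The weights $\Sigma^{1/3}V^\top M$, $\Sigma^{1/3}$ and $U\Sigma^{1/3}$, with biases that keep all ReLUs active, produce $A_1$. By Hölder's inequality, their norm product is at most
$$(\operatorname{tr}\Sigma^{2/3})^{3/2}\le\sqrt\rho\,\|A\|_*\le2rK^{1/4}\|A\|_* .$$
To produce $A_2$, take the network of (a) with $L=3$ and $\tau=1$, and multiply its output layer by $A_2$. That layer had operator norm at most $4\sqrt r\,2^{-r/2}$. The norm product is therefore at most
$$4r^2\sqrt K\,\|A_2\|_F\le2rK^{1/4}\|A\|_* .$$
Rescale each network so that its three layers have equal norms, place the two side by side, and add their outputs. The widths are at most $3rK$. The norm product is at most $2^{3/2}\cdot2rK^{1/4}\|A\|_*\le6rK^{1/4}\|A\|_*$.

**Proof of (c).** By the facts in Appendix A,
$$\frac{\gamma(K-1)}2\le\mathbb E\operatorname{tr}(F\Pi)\le\|W_L\|_F\,\mathbb E\|h_{L-1}(X)\Pi\|_F\le\sqrt2\,\|W_L\|_F\|W_1\|_F\prod_{l=2}^{L-1}\|W_l\| .$$
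This is the claim. ∎

**Proof of Proposition 2.** For (b), use the averaged matrix $\bar F$ of Appendix A and Jensen's inequality.

For (a), an $\varepsilon$-minimizer has $\mathbb E\Phi(F)\le\inf J$. By Proposition 1(a), this tends to zero with $\lambda$. There are finitely many $X$, so $\Phi(F)\to0$ for each of them, uniformly over $\varepsilon$-minimizers.

* For the hard margin, $\gamma\ge2$. For squared error, $\gamma\to2$. In both cases take $\tau=1$.
* For the differential squared loss, $\gamma\to1$. Take $\tau=1/2$.
* For the two logistic losses, $\gamma\to\infty$. Take $\tau=\gamma$. The pair attaining the gap shows that the cross-entropy is at least $ae^{-\gamma/2}$ and the differential logistic loss is at least $ae^{-\gamma}$, where $a>0$ depends only on the training set. The corresponding values of $\Phi(\gamma I)$ are at most $Ke^{-\gamma}$ and $e^{-2\gamma}$, which are eventually smaller. ∎

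## Appendix C. Proofs of Proposition 3 and Theorem 2

Throughout this appendix, $L\ge3$ and $P>0$.

**Lemma 1 (exchange).** *Let $\theta$ be an $\varepsilon$-minimizer and $2\le l\le L$. Suppose that for every $X$ there is an $l$-layer network, within the given widths and with norm product at most $p(X)$, that sends all of class $i$ to $z_l(x_i)$ for each $i$. Then*
$$\mathbb E\,p(X)\ge(1-\varepsilon/2)\prod_{j\le l}\|W_j\|_F .$$

*Proof.* Substitute this network for the first $l$ layers. The new network outputs $f(x_i)$ on all of class $i$, so its loss is $\Phi(f(X))$. Its norm product is at most $P_X=p(X)\prod_{j>l}\|W_j\|_F$. Rescale it, average over $X$, and use the concavity of $t^{2/L}$:
$$\inf J\le\mathbb E\Phi(F)+\lambda L(\mathbb EP_X)^{2/L}.$$
On the other hand, $\inf J\ge\mathbb E\Phi(F)+\lambda(1-\varepsilon/L)LP^{2/L}$. Hence $\mathbb EP_X\ge(1-\varepsilon/L)^{L/2}P\ge(1-\varepsilon/2)P$. ∎

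The conclusion is unaffected by rescaling, so it also applies after normalization. Call a normalized network *$\beta$-balanced* if
$$|W_2v|\le|W_1^\top v|+\beta|v|\qquad\text{for all }v .$$
In particular, such a network has $\|W_1\|\ge\|W_2\|-\beta$.

**Lemma 2 (balance).** *For any loss, the normalization of an $\varepsilon$-minimizer is $3\sqrt\varepsilon$-balanced.*

*Proof.* Put $Z=W_1X$ and $H=h_1(X)-h_1(0)\mathbf 1^\top$. Write $W_2H=U\Sigma V^\top$. The weights $\Sigma^{1/2}V^\top M$ and $U\Sigma^{1/2}$, with active ReLUs and suitable biases, send class $i$ to $z_2(x_i)$. Lemma 1 gives
$$\mathbb E\|W_2H\|_*\ge1-\varepsilon/2 .$$
Let $A=W_2^\top UV^\top$. Then $\langle A,H\rangle=\|W_2H\|_*$. The matrix $W_2^\top W_2-AA^\top$ is positive semidefinite, with trace $1-\|A\|_F^2$.

Each entry of $H$ lies between $0$ and the corresponding entry of $Z$, so $\|Z-H\|_F^2\le\|Z\|_F^2-\|H\|_F^2$. Consequently,
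$$\mathbb E\Big[\|A-H\|_F^2+\|H-Z\|_F^2+\big(1-\|A\|_F^2\big)\Big]\le1+\mathbb E\|Z\|_F^2-2\,\mathbb E\|W_2H\|_*\le2\varepsilon. \tag{2}$$
For a fixed unit vector $v$,
$$|W_2v|\le|Z^\top v|+\|A-H\|_F+\|H-Z\|_F+\big(1-\|A\|_F^2\big)^{1/2}.$$
Take expectations. The first term contributes at most $\sqrt{1+\varepsilon}\,|W_1^\top v|\le|W_1^\top v|+\varepsilon/2$. By (2) and Cauchy–Schwarz, the other three contribute at most $\sqrt{6\varepsilon}$. Finally, $\varepsilon/2+\sqrt{6\varepsilon}\le3\sqrt\varepsilon$. ∎

**Lemma 3 (attack).** *Consider a $\beta$-balanced network whose first activation is the ReLU or the identity. Let $x,x^*\in\mathbb R^d$ and $\Delta=|W_1(x-x^*)|$. For every $t>0$ there is a point $x'$ with*
$$|x'-x|\le\frac{t\Delta}2,\qquad|z_2(x')-z_2(x^*)|\le\Big(\frac1{2t}+\beta\Big)\Delta .$$

*Proof.* Let $x'$ minimize the differentiable, strongly convex function
$$y\mapsto\frac{|y-x|^2}{2t^2}+\frac12|h_1(y)|^2-\langle h_1(x^*),W_1y\rangle .$$
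With $e=h_1(x')-h_1(x^*)$, stationarity reads $x'-x=-t^2W_1^\top e$. Both activations satisfy $(\sigma(a)-\sigma(b))^2\le(\sigma(a)-\sigma(b))(a-b)$. Hence
$$|e|^2\le\langle e,W_1(x'-x^*)\rangle\le|e|\Delta-t^2|W_1^\top e|^2 .$$
This gives $|e|\le\Delta$ and $t^2|W_1^\top e|^2\le\Delta^2/4$. The first claim follows from stationarity. The second follows by applying balance to $z_2(x')-z_2(x^*)=W_2e$. ∎

**Lemma 4 (margin).** *Suppose that the network of Lemma 3 has gap $\gamma>0$. Let $\mathcal D$ have uniform labels, and let $\nu$ bound $\|\mathbb Exx^\top\|$ under $\mathcal D$ and under the training distribution. Suppose*
$$\Lambda\ge\frac{P\sqrt\nu}{\gamma\delta\sqrt K},\qquad\beta\le\frac1{16\Lambda}.$$
*Then the margin is at most $16\Lambda\sqrt{\nu/\delta}$ with probability at least $1-3\delta-1/K$ under $\mathcal D$.*

*Proof.* Call $x$ *light* if $|W_1x|^2\le\nu/\delta$. By Markov's inequality, a point is light with probability at least $1-\delta$ under either distribution.

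Let $w_i$ be row $i$ of $W_L$. Call class $i$ *good* if $|w_i|^2\le P^2/(\delta K)$ and it contains a light training point. Fix one such point $x_i^*$ in each good class. At most $2\delta K$ classes are not good.

For distinct good classes $i$ and $j$,
$$(f_i-f_j)(x_i^*)+(f_j-f_i)(x_j^*)\ge\gamma .$$
So every good class $i$, with at most one exception, has a good partner $j$ with $(f_j-f_i)(x_j^*)\ge\gamma/2$.

Let $x$ be a light point of a class $i$ that has a partner $j$. Apply Lemma 3 with $x^*=x_j^*$ and $t=16\Lambda$, noting that $\Delta\le2\sqrt{\nu/\delta}$. The map from $z_2$ to $h_{L-1}$ is 1-Lipschitz. Thus the values of $f_j-f_i$ at $x'$ and $x_j^*$ differ by at most
$$\frac{2P}{\sqrt{\delta K}}\cdot\frac3{32\Lambda}\cdot2\sqrt{\frac\nu\delta}\le\frac{3\gamma}8 .$$
Hence $f_j(x')>f_i(x')$, while $|x'-x|\le16\Lambda\sqrt{\nu/\delta}$. The excluded points have probability at most $\delta+2\delta+1/K$. ∎

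**Proof of Proposition 3.** By the one-hot condition, the network of Proposition 1(a), with $v$ added to its output bias, has no larger loss than $\theta$. Comparing objectives as in Lemma 1 gives $(1-\varepsilon/2)P\le4\kappa\gamma K$, and so
$$P\le8\kappa\gamma K. \tag{3}$$
Normalize the network. Proposition 1(c) and (3) give $\prod_{l=2}^{L-1}\|W_l\|\ge1/(46\kappa)$. Every factor is at most one, so each is at least $1/(46\kappa)$. By Lemma 2, $\|W_1\|\ge1/(46\kappa)-3\sqrt\varepsilon\ge1/(92\kappa)$ when $c$ is small enough. ∎

**Proof of Theorem 2 and Corollary 1.** Apply Lemma 4 with $\nu=2/K$, $\beta=3\sqrt\varepsilon$ and $\Lambda=12\kappa/\delta$. Its first hypothesis follows from (3). Its second holds if $\varepsilon\le(\delta/576\kappa)^2$. For the corollary, use Proposition 2(a) and take $\delta=1/600$. ∎

## Appendix D. Proof of Theorem 3

Normalize the network. This multiplies $z_2$ and $S$ by the same factor. Apply Proposition 1(b) to $A=z_3(X)\Pi$, and restore the column mean with the bias. We have
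$$\|A\|_*\le\|W_3\|_F\|h_2(X)\Pi\|_F\le\|W_3\|_F\|z_2(X)\Pi\|_F .$$
Lemma 1 with $l=3$ therefore gives
$$\mathbb E\|z_2(X)\Pi\|_F\ge\mu,\qquad\text{where }\mu=\frac1{12rK^{1/4}}. \tag{4}$$
Choose $c$ so that the hypothesis on $\varepsilon$ implies $3\sqrt\varepsilon\le\eta\sqrt\delta\,\mu/4$.

The left side of (4) is at most $\sqrt2\,\|W_2\|$. By Lemma 2, $\|W_1\|\ge\mu/\sqrt2-\mu/4$, which proves the rank bound.

From (4) we also get
$$S^2=\frac2{K-1}\,\mathbb E\|z_2(X)\Pi\|_F^2\ge\frac{2\mu^2}K .$$
With probability at least $1-2\delta$, both $|W_1x|^2$ and $|W_1x^*|^2$ are at most $2/(\delta K)$. In that case $\Delta\le2\sqrt{2/(\delta K)}$. Lemma 3 with $t=2/(\eta\sqrt\delta\,\mu)$ gives
$$|z_2(x')-z_2(x^*)|\le\eta\mu\sqrt{2/K}\le\eta S,\qquad|x'-x|\le\frac{2\sqrt2}{\eta\delta\mu\sqrt K}\le\frac{34\,r}{\eta\delta K^{1/4}}.\qquad∎$$

## Appendix E. Proof of Theorem 4

Fix $K$ and let $L\to\infty$. Every $o(1)$ below is uniform over datasets and minimizers. A minimizer has the least $P$ among feasible networks, and we normalize it.

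Consider the network that computes $t=(1,2,\dots,K)Mx$, copies this scalar through its hidden layers, and outputs $f_j=2jt-j^2$. On class $i$ it has $f_i-f_j=(i-j)^2$, so it is feasible. Hence the minimizer has $P\le2K^3$.

By Proposition 1(c), $\prod_{l=2}^{L-1}\|W_l\|$ is bounded below independently of $L$. So some layer $2\le l\le L-1$ has $\|W_l\|=1-o(1)$.

We claim that $\|W_2\|=1-o(1)$. We may assume $l\ge3$. Write $W_l=ab^\top+E$, with $|a|\le1$, $|b|=1$ and $\|E\|_F=o(1)$. Put
$$g(x)=\langle b,\,h_{l-1}(x)-h_{l-1}(0)\rangle .$$
At every training point, $z_l(x)=z_l(0)+a\,g(x)+o(1)$.

Choose $X$ with $\|W_1X\|_F\le1$, and replace the first $l$ layers as follows. The first layer applies the row vector $g(X)M$. The following layers copy this scalar, using biases to keep it positive. Layer $l$ multiplies it by $a$, with a bias chosen so that class $i$ is sent to $z_l(0)+a\,g(x_i)$.

Because $P\le2K^3$, the new network outputs $f(x_i)+o(1)$ on class $i$. It becomes feasible when its output is multiplied by $1+o(1)$. Its norm product is then at most $(1+o(1))P\,|g(X)|$. Minimality forces $|g(X)|\ge1-o(1)$. Since $|g(X)|\le\|W_2\|\,\|W_1X\|_F\le\|W_2\|$, the claim follows.

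Lemma 2 now gives $\|W_1\|=1-o(1)$. If $u$ is a top right singular vector of $W_1$, then $\|W_1(I-uu^\top)\|=o(1)$. For training points $x$ and $x^*$, the point $x'=x+\langle u,x^*-x\rangle u$ satisfies $x'-x^*=(I-uu^\top)(x-x^*)$. Thus $f(x')=f(x^*)+o(1)$, and for large $L$ the point $x'$ receives the label of $x^*$.

For random $X$, put $s_i=\langle u,x_i\rangle$. We have shown that the margin of $x_i$ is at most $\min_{j\ne i}|s_i-s_j|$. Since $\mathbb E\sum_is_i^2\le1$, on average at most $\delta K$ indices have $|s_i|>(\delta K)^{-1/2}$. The other values lie in an interval of length $2(\delta K)^{-1/2}$. At most $1+\delta K$ of them can be farther than $2(\delta K)^{-3/2}$ from all the rest. Dividing by $K$ completes the proof. ∎

## Appendix F. Proof of Theorem 5

We use the following form of the Johnson–Lindenstrauss lemma (Achlioptas, 2003). Given $N\ge2$ vectors of norm at most one in $\mathbb R^k$, a number $\alpha\in(0,1)$ and an integer $q\ge C\alpha^{-2}\log N$, some $q\times k$ matrix with entries $\pm q^{-1/2}$ preserves all their inner products to within $\alpha$.

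Apply it with $\alpha=\gamma_0/4$ to the $m_i$ and to the projections of the training points onto their span. Composing with that projection gives a map $G$ with $\|G\|_F=\sqrt k$ and $|Gm_i|\le2$. On class $i$ it satisfies $\langle Gm_i-Gm_j,Gx\rangle\ge\gamma_0/2$.

Use $G$ as the first layer, follow it by $L-2$ identity layers with active ReLUs, and take output rows $2Gm_i/\gamma_0$. With suitable biases this network is feasible. Hence the given network has
$$P\le4\omega\sqrt{kK}\,q^{(L-2)/2}/\gamma_0 .$$
In the given network, write $W_2W_1=U\Sigma V^\top$. Replace the two factors by $U\Sigma^{1/2}$ and $\Sigma^{1/2}V^\top$, and absorb $b_1$ into $b_2$. This preserves $f$ and does not increase $P$. After normalization, the network is $0$-balanced and has $\gamma\ge2$. Lemma 4 with $\Lambda=P\sqrt\nu/(2\delta\sqrt K)$ bounds the margin by $8P\nu/(\delta^{3/2}\sqrt K)$, which gives the claim. ∎
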